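# A LOGARITHMIC APPROXIMATION FOR THE ADJUSTABLE ROBUST p-MEDIAN LOCATION PROBLEM ON A NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract** In Shigeno's adjustable robust model, a solution may be changed, at an exchange cost, after a scenario is realized. The model was solved for one facility on a tree. This paper treats any number $p$ of facilities on an arbitrary undirected network with fixed edge lengths. Each of $m$ explicitly listed scenarios specifies nonnegative vertex weights and a positive cost per unit distance for moving facilities. We give a deterministic polynomial time algorithm that approximates the worst-case sum of service and exchange costs within a factor of $O(\log (mp))$. By a known conditional lower bound for immobile facilities, this ratio is best possible up to a factor of $O(\log\log (mp))$, even on a path.

**Keywords:** Discrete optimization, robust optimization, location problem, approximation algorithm

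## 1. Introduction

Ambulances, service vehicles and mobile depots must be placed before the demand is known, but they can be moved afterwards. In the scenario based robust optimization of Kouvelis and Yu [11], a solution cannot be changed once it is chosen. Following the adjustable linear programs of Ben-Tal et al. [3], Shigeno [16] proposed a discrete model in which it can be changed for a price, and gave a polynomial time algorithm for the 1-median problem on a tree. The applicability of the model to other problems was left open. The related notion of recoverable robustness was introduced by Liebchen et al. [13].

For $p$ facilities on a network with $n$ vertices and $m$ scenarios, two boundary cases are well understood. If no facility can move, we obtain the *robust $p$-median problem*. Anthony et al. [1] approximated it within $O(\log m+\log n)$. Makarychev and Vakilian [14] achieved $O(\log m/\log\log m)$, which matches a lower bound of Bhattacharya et al. [4]. If the initial location and the scenario are both given, we obtain the *mobile facility location problem*, which is NP-hard but has constant factor approximations [8, 18].

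The choice of an initial location has also been studied for sums of costs. Deng, Li and Rabani [7] obtained a constant ratio for two periods with known demands. Caragiannis et al. [5] obtained the ratio 2 for the expected cost of matching $p$ facilities to $p$ independent, identically distributed requests. To our knowledge, no polylogarithmic ratio was known for the worst case over scenarios with movable facilities, even on a tree.

The present paper shows that the adjustable problem can be approximated almost as well as the problem with immobile facilities. We assume nonnegative weights, edge lengths common to all scenarios, and exchange costs proportional to the distance moved, at a rate that may depend on the scenario. Under these assumptions we obtain the ratio $O(\log(mp))$ on every network. The main step replaces the optimal cost of the second stage by a supermodular function that is within a constant factor of it. For this function, a single minimum length matching identifies facilities that are cheap to delete in all scenarios at once.

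## 2. Adjustable Robust Optimization

Let $S$ be a finite set of scenarios, and put $m=|S|$. A scenario $s\in S$ determines input data $D^s$, a cost $f(Y,D^s)$ for each solution $Y$, and a cost $c^s(X,Y)$ for exchanging a solution $X$ for $Y$. After the best adjustment, the cost of $X$ is

$$Z^s(X)=\min_Y\,\bigl(f(Y,D^s)+c^s(X,Y)\bigr).$$

With $f^s_*=\min_Y f(Y,D^s)$, the absolute and deviation problems of [16] are

$$(\mathrm{ARO})_A\quad \min_X\max_{s\in S} Z^s(X),\qquad\qquad (\mathrm{ARO})_D\quad \min_X\max_{s\in S}\,\bigl(Z^s(X)-f^s_*\bigr).$$

We treat both through a feasibility problem. Positive numbers $B^s$ $(s\in S)$, called *budgets*, are *attainable* if some solution $X$ satisfies $Z^s(X)\le B^s$ for all $s\in S$. Equal budgets correspond to $(\mathrm{ARO})_A$, and budgets of the form $f^s_*+\Delta$ correspond to $(\mathrm{ARO})_D$.

## 3. Adjustable Robust p-median Location on a Network

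### 3.1. Problem formulation

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths, and put $n=|V|$. A *point* of $G$ is a vertex or an inner point of an edge, and $d(x,y)$ is the shortest path distance between points. A scenario $s$ consists of weights $w^s:V\to\mathbb R_{\ge0}$ and an exchange rate $\lambda^s>0$. All input numbers are rational, and $1\le p\le n$.

A *location* is a nonempty finite family $X=(x_i)$ of points. Repetitions are allowed, and set operations on subfamilies refer to their indices. A *vertex location* consists of vertices only. For locations $X=(x_i)$ and $Y=(y_i)$ with the same index set, define

$$f(Y,D^s)=\sum_{v\in V}w^s(v)\min_i d(v,y_i),\qquad c^s(X,Y)=\lambda^s\sum_i d(x_i,y_i).$$

The solutions of our problem are the locations of size $p$. We also use $Z^s(X)$ for locations of other sizes, with $Y$ ranging over locations of the same size as $X$.

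On a tree, [16] also permits negative weights and edge data that vary freely with the scenario. We do not cover these features. Section 3.4 shows that on general networks some restriction on the exchange costs is necessary.

We use the following rounding theorem. Suppose that clients $v$ with weights $w(v)\ge0$ and sites $j$ with opening costs $g_j\ge0$ are placed in a metric space, where several may share a point, and that a matroid on the sites is given. A *fractional solution* consists of a vector $z$ in the independence polytope of the matroid and numbers $0\le\xi_{vj}\le z_j$ with $\sum_j\xi_{vj}=1$ for each $v$. Its cost is

$$\sum_j g_jz_j+\sum_{v,j}w(v)d(v,j)\xi_{vj}.$$

**Fact 3.1 (Swamy [18])** *One can find, in deterministic polynomial time, an independent set of sites whose opening cost plus service cost is at most 8 times the minimum cost of a fractional solution.*

Only uniform and partition matroids are needed below.

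### 3.2. A substitute for the adjusted cost

We fix a scenario and omit the superscript $s$ until Lemma 3.4. Write $t^+=\max\{t,0\}$. For $v\in V$ and $a\ge0$, let

$$h_v(a)=\sum_{u\in V}w(u)\,(a-d(u,v))^+,\qquad k_v(a)=\max\{\lambda a,\ h_v(a)\}.$$

The function $k_v$ is a convex increasing bijection of $\mathbb R_{\ge0}$. Its inverse $r_v$ is increasing and concave with $r_v(0)=0$, and hence is subadditive. Without the term $\lambda a$, the value $r_v(t)$ would be the radius of Mettu and Plaxton [15] for the opening cost $t$. Sums of such radii were used to estimate facility location costs in [2].

A *price function* is a nonnegative function $\varphi$ on the points of $G$ such that $|\varphi(x)-\varphi(y)|\le\lambda d(x,y)$ for all $x$ and $y$. Put

$$R(\varphi)=\sum_{v\in V}w(v)\,r_v(\varphi(v)),\qquad \varphi(X)=\sum_i\varphi(x_i),$$

and define

$$L(X)=\sup\{R(\varphi)-\varphi(X)\mid \varphi\text{ is a price function}\}. \tag{3.1}$$

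The value $L(X)$ is nonnegative and does not decrease when a member of $X$ is deleted. The next two lemmas compare it with $Z(X)$.

**Lemma 3.1** *For every location $X$, we have $L(X)\le3Z(X)$.*

**Proof.** Let $Y$ attain $Z(X)$. Partition $V$ into sets $C_i$ by assigning each vertex to a nearest $y_i$, and put

$$W_i=\sum_{v\in C_i}w(v),\qquad K_i=\sum_{v\in C_i}w(v)d(v,y_i).$$

Let $\varphi$ be a price function and put $a_v=r_v(\varphi(v))$, so that $k_v(a_v)=\varphi(v)$. We claim that

$$\sum_{v\in C_i}w(v)a_v\le\varphi(y_i)+3K_i. \tag{3.2}$$

If $W_i\le\lambda$, this follows from $a_v\le\varphi(v)/\lambda\le\varphi(y_i)/\lambda+d(v,y_i)$. If $W_i>\lambda$, then each $v\in C_i$ satisfies

$$\begin{aligned}\varphi(y_i)+W_i\,d(v,y_i)\ \ge\ \varphi(v)\ \ge\ h_v(a_v)&\ge\sum_{u\in C_i}w(u)\bigl(a_v-d(v,y_i)-d(u,y_i)\bigr)\\&=W_i\bigl(a_v-d(v,y_i)\bigr)-K_i .\end{aligned}$$

Thus $a_v\le(\varphi(y_i)+K_i)/W_i+2d(v,y_i)$, which again gives (3.2).

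We sum (3.2) over $i$ and use $\varphi(y_i)\le\varphi(x_i)+\lambda d(x_i,y_i)$. This gives

$$R(\varphi)-\varphi(X)\le\lambda\sum_i d(x_i,y_i)+3\sum_iK_i\le3Z(X).\qquad\square$$

For a vertex location $X$, the value $L(X)$ is the optimum of a linear program. The program maximizes $\sum_v w(v)a_v-\varphi(X)$ over nonnegative variables $\varphi(v)$, $a_v$ and $b_{uv}$, subject to

$$\varphi(u)-\varphi(v)\le\lambda d(u,v),\qquad b_{uv}\ge a_v-d(u,v)\qquad(u,v\in V),$$

$$\lambda a_v\le\varphi(v),\qquad\sum_u w(u)b_{uv}\le\varphi(v)\qquad(v\in V).$$

Indeed, a feasible $\varphi$ extends to the price function $x\mapsto\min_v(\varphi(v)+\lambda d(x,v))$, and the largest feasible $a_v$ is $r_v(\varphi(v))$. The program is bounded by Lemma 3.1. Hence, for vertex locations, the supremum in (3.1) is attained and can be computed in polynomial time.

**Lemma 3.2** *For every vertex location $X$, one can find in polynomial time a location $Y$ with $f(Y,D)+c(X,Y)\le40L(X)$.*

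**Proof.** Let $\Pi$ be the set of nonnegative arrays $z=(z_{iu})$, indexed by members $x_i$ of $X$ and vertices $u$, such that $\sum_uz_{iu}=1$ for every $i$. For $a\in\mathbb R^V_{\ge0}$ and $z\in\Pi$, put

$$F(a,z)=\sum_vw(v)a_v-\sum_{i,u}z_{iu}\bigl(k_u(a_u)-\lambda d(x_i,u)\bigr).$$

Given $a$, the function $\varphi(x)=\max_u\bigl(k_u(a_u)-\lambda d(x,u)\bigr)^+$ is a price function with $r_v(\varphi(v))\ge a_v$. At $x=x_i$ the positive part can be omitted, because $u=x_i$ is allowed. Therefore

$$\min_{z\in\Pi}F(a,z)=\sum_vw(v)a_v-\varphi(X)\le L(X).$$

The function $F$ is continuous, concave in $a$ and affine in $z$, and $\Pi$ is compact and convex. By the minimax theorem [17], some $z\in\Pi$ satisfies $\sup_aF(a,z)\le L(X)$. For this $z$, define

$$q_u=\sum_iz_{iu},\qquad M=\lambda\sum_{i,u}z_{iu}d(x_i,u),\qquad P_v=\sup_{a\ge0}\bigl(w(v)a-q_vk_v(a)\bigr).$$

Then $P_v\ge0$ for all $v$, and

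$$M+\sum_vP_v\le L(X). \tag{3.3}$$

For each $i$ and $u$, place a site $(i,u)$ at the vertex $u$ with opening cost $\lambda d(x_i,u)$. Take the partition matroid that allows one site for each $i$. The vector $z$ belongs to its independence polytope and has opening cost $M$. To assign the clients, we divide them into

$$V_1=\{v\in V\mid w(v)\le2\lambda q_v\},\qquad V_2=V\setminus V_1 .$$

Clients of weight zero lie in $V_1$ and may be assigned in any feasible way at no cost. Any other $v\in V_1$ has $q_v>0$, and we assign to the site $(i,u)$ the fraction $z_{iv}z_{iu}/q_v\le z_{iu}$ of $v$. These fractions sum to one. Since $w(v)/q_v\le2\lambda$, the total service cost of $V_1$ is at most

$$2\lambda\sum_i\sum_{u,v}z_{iv}z_{iu}\bigl(d(v,x_i)+d(x_i,u)\bigr)=4M. \tag{3.4}$$

Each $v\in V_2$ is assigned to the nearest unit of $z$. Let $\rho_v$ be the least radius $\rho$ such that $\sum_{u:\,d(u,v)\le\rho}q_u\ge1$. It exists because $\sum_uq_u=|X|\ge1$, and the triangle inequality gives $\rho_v\le\rho_u+d(u,v)$. The assignment of $v$ uses all sites at distance less than $\rho_v$ completely and takes the rest at distance $\rho_v$. Its average distance is therefore

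$$\gamma_v=\rho_v-\sum_uq_u(\rho_v-d(u,v))^+ .$$

For $v\in V_2$ and $a\ge0$, we have

$$2P_v\ge w(v)a-q_vh_v(a).$$

If $k_v(a)=h_v(a)$, this holds because $P_v$ is nonnegative and at least the right-hand side. If $k_v(a)=\lambda a$, it holds because $P_v\ge(w(v)-\lambda q_v)a\ge w(v)a/2$. Taking $a=\rho_v/2$ and summing, we obtain

$$4\sum_{v\in V_2}P_v\ \ge\ \sum_{v\in V_2}w(v)\rho_v-\sum_{v\in V_2}\sum_{u\in V}q_vw(u)\bigl(\rho_v-2d(u,v)\bigr)^+ . \tag{3.5}$$

We bound each term of the double sum.

- If $u\in V_2$, the term is at most $w(u)q_v(\rho_u-d(u,v))^+$, because $\rho_v\le\rho_u+d(u,v)$.
- If $u\in V_1$, then $q_vw(u)\le2\lambda q_vq_u\le w(v)q_u$, so the term is at most $w(v)q_u(\rho_v-d(u,v))^+$.

After interchanging the names $u$ and $v$ in the first case, we see that the double sum is at most

$$\sum_{v\in V_2}w(v)\sum_{u\in V}q_u(\rho_v-d(u,v))^+ .$$

Thus (3.5) yields

$$\sum_{v\in V_2}w(v)\gamma_v\le4\sum_{v\in V_2}P_v. \tag{3.6}$$

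By (3.3), (3.4) and (3.6), there is a fractional solution of cost at most $5M+4\sum_vP_v\le5L(X)$. Fact 3.1 finds an independent set of cost at most $40L(X)$. Put $y_i=u$ if the site $(i,u)$ is chosen, and $y_i=x_i$ if no site with first coordinate $i$ is chosen. This is the required location $Y$. $\square$

We next examine the effect of deleting facilities.

**Lemma 3.3** *For a vertex location $X$ and a proper subfamily $H$ of $X$,*

$$\sum_{x\in H}\bigl(L(X-x)-L(X)\bigr)\le L(X\setminus H)-L(X).$$

**Proof.** Let $A$ and $A'$ be subfamilies of $X$ with a common member, and let $\varphi$ and $\varphi'$ attain $L(A)$ and $L(A')$. The pointwise maximum $\overline\varphi$ and minimum $\underline\varphi$ of $\varphi$ and $\varphi'$ are price functions. Since $R$ is a sum over vertices, we have

$$R(\overline\varphi)+R(\underline\varphi)=R(\varphi)+R(\varphi').$$

Comparing the contributions of each member of $X$, we also have

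$$\overline\varphi(A\cap A')+\underline\varphi(A\cup A')\le\varphi(A)+\varphi'(A').$$

Hence $L(A\cap A')+L(A\cup A')\ge L(A)+L(A')$. The assertion follows by induction on $|H|$, by taking $A=X\setminus(H-x)$ and $A'=X-x$ for some $x\in H$. $\square$

The next lemma is the main property of $L$. The subfamily $X'$ in its statement does not depend on the scenario.

**Lemma 3.4** *Let $X$ be a vertex location with $|X|\ge p$, and let $O=(o_1,\dots,o_p)$ be any location. Choose an injection $\mu$ from $\{1,\dots,p\}$ to the indices of $X$ that minimizes $\sum_jd(o_j,x_{\mu(j)})$, and let $X'=(x_{\mu(1)},\dots,x_{\mu(p)})$. Then*

$$L^s(X')\le L^s(X)+2L^s(O)\qquad\text{for every }s\in S.$$

**Proof.** By linear programming duality for the assignment problem, there are numbers $\pi_j$ and $\beta_i\ge0$ such that

$$\pi_j\le\beta_i+d(o_j,x_i)\quad\text{for all }i\text{ and }j,$$

with equality when $i=\mu(j)$, and such that $\beta_i=0$ when $i$ is not in the image of $\mu$.

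Fix a scenario and again omit $s$. The function

$$\kappa(x)=\lambda\min_i\bigl(\beta_i+d(x,x_i)\bigr)$$

is a price function that vanishes at every member of $X\setminus X'$. Moreover, $\kappa(o_j)=\lambda\pi_j$ and $\kappa(x_{\mu(j)})\le\lambda\beta_{\mu(j)}$. Therefore

$$\kappa(o_j)-\kappa(x_{\mu(j)})\ge\lambda d(o_j,x_{\mu(j)}). \tag{3.7}$$

Let $\varphi$ attain $L(X')$, and write $\varphi=\varphi_1+2\varphi_2$, where

$$\varphi_1=\min\{\varphi,\kappa\},\qquad\varphi_2=\tfrac12(\varphi-\kappa)^+ .$$

Both $\varphi_1$ and $\varphi_2$ are price functions. Since $\varphi_1$ vanishes on $X\setminus X'$, we have $\varphi_1(X)=\varphi_1(X')$. By (3.7) and the Lipschitz condition on $\varphi$, the value of $\varphi-\kappa$ at $o_j$ is at most its value at $x_{\mu(j)}$. Thus $\varphi_2(O)\le\varphi_2(X')$. Finally, the subadditivity of the functions $r_v$ gives $R(\varphi)\le R(\varphi_1)+2R(\varphi_2)$. Combining these facts, we obtain

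$$\begin{aligned}L(X')&=R(\varphi)-\varphi_1(X')-2\varphi_2(X')\\&\le\bigl(R(\varphi_1)-\varphi_1(X)\bigr)+2\bigl(R(\varphi_2)-\varphi_2(O)\bigr)\ \le\ L(X)+2L(O).\qquad\square\end{aligned}$$

For immobile facilities, an inequality of this form is obtained by sending each $o_j$ to its nearest member of $X$, and it underlies the algorithms in [6] and [1]. A related inequality for a single demand vector appears in Li's conversion of soft capacities into hard ones [12].

The function $Z^s$ cannot replace $L^s$ in Lemma 3.4, for any choice of $X'$ and any constant in place of 2. To see this, take a star with center $v_0$, leaves $v_1,v_2,v_3$ and unit edges. Attach a new vertex $x_j$ to $v_j$ by an edge of length 10 for $j=0,\dots,3$. Let $p=3$, and let all rates be 1. Three scenarios put unit weight on one of $v_1,v_2,v_3$, and a fourth puts unit weight on all three. The location $O=(v_1,v_2,v_3)$ costs nothing in every scenario. However, deleting $x_j$ with $j\ge1$ from $X=(x_0,\dots,x_3)$ raises the cost of the $j$th scenario from 10 to 11, and deleting $x_0$ raises the cost of the fourth from 13 to 14.

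### 3.3. Algorithm

Suppose that budgets $B^s$ are given. The algorithm starts with a good location for every scenario and deletes facilities one at a time. Its deletion rule follows the reverse greedy method of Chrobak, Kenyon and Young [6], with multiplicative scenario weights as in Anthony et al. [1].

For a single scenario, some optimal $p$-median consists of vertices [9]. Hence Fact 3.1, applied to a uniform matroid, gives a vertex location $Q^s$ with $f(Q^s,D^s)\le8f^s_*$. By adding vertices if necessary, we may assume that $|Q^s|=p$.

- A1: compute $Q^s$ for all $s\in S$.
- A2: **if** $f(Q^s,D^s)>8B^s$ for some $s$ **then** report "unattainable" and stop.
- A3: let $X$ be the concatenation of all $Q^s$, and set $\omega^s=1$ for all $s\in S$.
- A4: **while** $|X|>p$ **do**
- A5: &emsp; compute $\delta^s(x)=\bigl(L^s(X-x)-L^s(X)\bigr)/(6B^s)$ for all $x\in X$ and $s\in S$.
- A6: &emsp; find $x\in X$ with $\max_s\delta^s(x)\le1$ and $\sum_s\omega^s\delta^s(x)\le\frac1{|X|-p}\sum_s\omega^s$.
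- A7: &emsp; **if** there is no such $x$ **then** report "unattainable" and stop.
- A8: &emsp; replace $\omega^s$ by $\omega^s(1+\delta^s(x))$ for all $s\in S$, and replace $X$ by $X-x$.
- A9: **end**
- A10: output $X$ and, for each $s\in S$, the location $Y^s$ given by Lemma 3.2.

**Lemma 3.5** *If the budgets are attainable, then the algorithm reaches Line A10.*

**Proof.** Let $O$ be a location of size $p$ with $Z^s(O)\le B^s$ for all $s$. Since $f^s_*\le Z^s(O)$, the algorithm does not stop at Line A2.

Consider an iteration. Let $X'$ be the subfamily given by Lemma 3.4 for the current $X$ and this $O$, and put $H=X\setminus X'$. Lemmas 3.3, 3.4 and 3.1 give, for every $s$,

$$\sum_{x\in H}\delta^s(x)\le\frac{L^s(X')-L^s(X)}{6B^s}\le\frac{2L^s(O)}{6B^s}\le1 .$$

All terms on the left are nonnegative, so every $x\in H$ satisfies the first condition of Line A6. Moreover,

$$\sum_{x\in H}\sum_s\omega^s\delta^s(x)\le\sum_s\omega^s .$$

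Since $|H|=|X|-p$, some $x\in H$ satisfies the second condition as well. $\square$

Put

$$\alpha=240\log_2(16m^2p).$$

**Lemma 3.6** *If the algorithm reaches Line A10, then $f(Y^s,D^s)+c^s(X,Y^s)\le\alpha B^s$ for every $s\in S$.*

**Proof.** Let $X_0$ be the location formed at Line A3. It has $mp$ members. By Lemma 3.1 and Line A2,

$$L^s(X_0)\le L^s(Q^s)\le3f(Q^s,D^s)\le24B^s .$$

An iteration with $|X|=p+t$ multiplies $\sum_s\omega^s$ by at most $1+1/t$. At termination, therefore,

$$\sum_s\omega^s\le m\prod_{t=1}^{mp-p}\Bigl(1+\frac1t\Bigr)=m(mp-p+1)\le m^2p .$$

On the other hand, $2^\delta\le1+\delta$ holds for $0\le\delta\le1$. The numbers $\delta^s(x)$ of the deleted members telescope, so the final $X$ satisfies

$$\frac{L^s(X)-L^s(X_0)}{6B^s}\le\log_2\omega^s\le\log_2(m^2p).$$

Thus $L^s(X)\le6B^s\log_2(16m^2p)$, and Lemma 3.2 completes the proof. $\square$

There are fewer than $mp$ iterations, and each solves $O(m^2p)$ linear programs of polynomial size. Every $\omega^s$ is a product of fewer than $mp$ rational numbers of polynomial length. The algorithm thus runs in polynomial time, and we obtain the following result.

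**Theorem 3.1** *Consider a network with fixed edge lengths and $m$ scenarios with nonnegative weights $w^s$ and positive exchange rates $\lambda^s$. Given positive budgets $B^s$, a deterministic polynomial time algorithm either reports correctly that they are unattainable, or finds vertex locations $X$ and $Y^s$ $(s\in S)$ of size $p$ such that*

$$f(Y^s,D^s)+c^s(X,Y^s)\le\alpha B^s\qquad\text{for all }s\in S.\qquad\square$$

A search over equal budgets gives the main theorem.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, $(\mathrm{ARO})_A$ for the $p$-median location problem can be approximated within the factor $2\alpha=O(\log(mp))$ in deterministic polynomial time. The algorithm also finds adjustments that achieve this bound.*

**Proof.** Let $Z^*$ be the optimal value, and let $V^+$ be the set of vertices that have positive weight in some scenario. If $|V^+|\le p$, a location containing $V^+$ has cost zero. So assume that $|V^+|>p$.

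Let $\ell$ be the least edge length, and let $\eta$ be the least of all positive weights and all rates. The open balls of radius $\ell/2$ around the vertices are disjoint. Hence, for any location $X$ of size $p$, some $v\in V^+$ is at distance at least $\ell/2$ from all members of $X$. In a scenario with $w^s(v)>0$, serving $v$ from any $y_i$ costs at least

$$w^s(v)d(v,y_i)+\lambda^sd(x_i,y_i)\ge\eta\ell/2 .$$

Thus $Z^*\ge B_0$, where $B_0=\eta\ell/2$.

Apply Theorem 3.1 with all budgets equal to $2^jB_0$ for $j=0,1,\dots$, until a location is returned. The budget at that time is at most $2Z^*$, because either $j=0$ or the preceding budget was unattainable. Since $Z^*$ is at most the total edge length times $\max_s\sum_vw^s(v)$, the number of trials is polynomial. $\square$

Because the budgets and the rates may vary with the scenario, Theorem 3.1 also applies to the deviation problem and to limits on the amount of recovery.

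**Corollary 3.1** *On a network with fixed edge lengths and nonnegative scenario weights, the following can be done in polynomial time.*

1. *Given positive rates and a positive upper bound $\Delta$ on the optimal value of $(\mathrm{ARO})_D$, find a solution $X$ with $Z^s(X)\le\alpha(8f^s_*+\Delta)$ for all $s$.*
2. *Given positive numbers $F^s$ and $T^s$, suppose that some solution can be adjusted in every scenario $s$ to service cost at most $F^s$ by moves of total length at most $T^s$. Find a solution and adjustments with service costs at most $2\alpha F^s$ and total lengths at most $2\alpha T^s$.*

**Proof.** For the first part, use $B^s=f(Q^s,D^s)+\Delta$. For the second, use $\lambda^s=F^s/T^s$ and $B^s=2F^s$. In both cases the budgets are attainable. $\square$

A purely multiplicative guarantee for $(\mathrm{ARO})_D$ is impossible unless P = NP. With one scenario and a sufficiently large rate, the optimal deviation is zero, and attaining it means solving the NP-hard $p$-median problem [10].

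### 3.4. Limits of approximation

If $\lambda^s\ge\sum_vw^s(v)$, then moving a facility saves no more than it costs, and $Z^s(X)=f(X,D^s)$. Our problem therefore contains the robust $p$-median problem.

Bhattacharya et al. [4] proved that this problem, with facilities at vertices, has no polynomial time $o(\log m/\log\log m)$-approximation on line metrics unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, where $N$ is the input length. In their instances with gap $r$, both $m$ and $n$ are $2^{O(r\log r)}$, so the same bound holds with $mp$ in place of $m$. Allowing inner points changes the gap by at most a factor of 2, since moving each facility to its nearest vertex at most doubles every service distance. This gives the following.

**Corollary 3.2** *Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, the ratio in Theorem 3.2 cannot be replaced by $o(\log(mp)/\log\log(mp))$, even on a path.* $\square$

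For immobile facilities, the optimal order is reached by rounding a linear program from which expensive assignments have been removed [14]. The direct analogue of this approach fails for movable facilities. Consider the relaxation that places fractional facilities on vertices, transports them in each scenario, and assigns the clients fractionally.

Take $k\ge2$ paths of $k$ unit edges with a common root, and put $p=k^2-1$. One scenario has rate $k$ and weight $k$ on every vertex other than the root and the leaves. In addition, each path has a scenario with rate 1 and weight $k$ on its $k$ nonroot vertices.

Every integral solution costs at least $k$. If it leaves a client of the first scenario unoccupied, that scenario costs at least $k$. Otherwise only $k-1$ facilities remain, so some path has no further facility outside the root. In the scenario of that path, either a client remains unoccupied or the total depth of the facilities on the path increases by at least $k$.

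The relaxation, however, can put $1-1/k$ on every leaf and 1 on every other nonroot vertex. In the scenario of a path, it takes $1/k$ from the first vertex of another path and shifts this amount toward the leaf, one vertex at a time. This costs $(k+1)/k\le2$ and uses only moves of length at most 2 and assignments of length zero. The gap is thus linear in $m$, even after all individually expensive moves and assignments are removed.

Lastly, we show that on general networks the exchange costs cannot be left unrestricted.

**Proposition 3.1** *Suppose that each scenario specifies arbitrary positive edge costs $c^s$, spread uniformly along the edges, and that moving a facility costs the shortest path distance under $c^s$. Then it is NP-hard to approximate $(\mathrm{ARO})_A$ within the factor $2^n$, even if all edge lengths are 1.*

**Proof.** We reduce from the problem of deciding whether a graph $\Gamma$ on $V$ has a dominating set of size at most $p$. Let $G$ be the complete graph on $V$ with unit lengths. For each $s\in V$, create a scenario whose only client is $s$, with weight 1. Let $c^s$ be $2^{-n-2}$ on the edges of $\Gamma$ incident with $s$, and 1 on all other edges. A dominating set of size at most $p$ gives a solution of value at most $2^{-n-2}$.

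Conversely, suppose that a solution $X$ has value less than $1/2$. Since $c^s\le d$, every vertex $s$ is at $c^s$-distance less than $1/2$ from some $x\in X$. Let $u$ be a vertex nearest to $x$ under $d$. If $u$ were neither $s$ nor a neighbor of $s$ in $\Gamma$, all edges at $u$ would cost 1, and $x$ would be at $c^s$-distance at least $1/2$ from every vertex other than $u$. This is a contradiction. Hence moving the members of $X$ to nearest vertices gives a dominating set.

If a dominating set of size at most $p$ exists, a $2^n$-approximation returns a solution of value at most $1/4$, from which such a set is recovered. $\square$

## 4. Conclusion

We gave an $O(\log(mp))$-approximation for the adjustable robust $p$-median problem on networks with fixed edge lengths, nonnegative scenario weights and scenario dependent exchange rates. The constants were not optimized. It remains open whether the ratio $O(\log m/\log\log m)$ known for immobile facilities can be reached. The approximability for several facilities on a tree whose edge data vary freely with the scenario is also not settled here.

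## References

[1] B. Anthony, V. Goyal, A. Gupta and V. Nagarajan: A plant location guide for the unsure: Approximation algorithms for min-max location problems. *Mathematics of Operations Research*, **35** (2010), 79–101.

[2] M. Bădoiu, A. Czumaj, P. Indyk and C. Sohler: Facility location in sublinear time. *Lecture Notes in Computer Science*, **3580** (2005), 866–877.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski: Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, **99** (2004), 351–376.

[4] S. Bhattacharya, P. Chalermsook, K. Mehlhorn and A. Neumann: New approximability results for the robust $k$-median problem. *Lecture Notes in Computer Science*, **8503** (2014), 50–61. Full version: arXiv:1309.4602.

[5] I. Caragiannis, K. Kollias, M. Roghani, A. Schild and A.K. Sinop: The robotaxi placement problem: Minimizing expected ETA for stochastic demand. arXiv:2605.15745 (2026).

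[6] M. Chrobak, C. Kenyon and N. Young: The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, **97** (2006), 68–72.

[7] S. Deng, J. Li and Y. Rabani: Approximation algorithms for clustering with dynamic points. arXiv:2006.14403 (2020).

[8] Z. Friggstad and M.R. Salavatipour: Minimizing movement in mobile facility location problems. *ACM Transactions on Algorithms*, **7** (2011), Article 28.

[9] S.L. Hakimi: Optimum distribution of switching centers in a communication network and some related graph theoretic problems. *Operations Research*, **13** (1965), 462–475.

[10] O. Kariv and S.L. Hakimi: An algorithmic approach to network location problems. II: The $p$-medians. *SIAM Journal on Applied Mathematics*, **37** (1979), 539–560.

[11] P. Kouvelis and G. Yu: *Robust Discrete Optimization and its Applications* (Kluwer Academic Publishers, 1997).

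[12] S. Li: On uniform capacitated $k$-median beyond the natural LP relaxation. *ACM Transactions on Algorithms*, **13** (2017), Article 22.

[13] C. Liebchen, M. Lübbecke, R. Möhring and S. Stiller: The concept of recoverable robustness, linear programming recovery, and railway applications. *Lecture Notes in Computer Science*, **5868** (2009), 1–27.

[14] Y. Makarychev and A. Vakilian: Approximation algorithms for socially fair clustering. *Proceedings of Machine Learning Research*, **134** (2021), 3246–3264.

[15] R.R. Mettu and C.G. Plaxton: The online median problem. *SIAM Journal on Computing*, **32** (2003), 816–832.

[16] M. Shigeno: An adjustable robust approach for a 1-median location problem on a tree. *Journal of the Operations Research Society of Japan*, **51** (2008), 127–135.

[17] M. Sion: On general minimax theorems. *Pacific Journal of Mathematics*, **8** (1958), 171–176.

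[18] C. Swamy: Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Transactions on Algorithms*, **12** (2016), Article 49. Also arXiv:1310.7834.
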